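# The Sparse Versus Low-Spread Equivalence Principle Holds for Every Complex Dictionary in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Balan, Rosca and Rickard showed that a least squares problem with an $l^0$ penalty and an invertible matrix has an $l^1$ surrogate. This is a single $l^1$-penalized problem such that each possible $l^0$ support is selected by both problems on a nonempty open set of data. They left the redundant case open. We determine exactly how far their principle extends. Every complex $n\times m$ dictionary has a surrogate if and only if $n\ge3$, or $n=2$ and $m\le4$, or $n=m=1$. Thus, from dimension three on, neither the number of atoms nor their position matters. The construction gives, for $n\ge3$ and every $m$, a complex $l^1$ problem whose unique optimizers attain all supports of size at most $n$, whereas real problems attain only $O(m^{\lfloor n/2\rfloor})$ supports. The failure in dimension two comes from a planarity obstruction. We give no estimate of the size of the open sets.

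**Key words:** sparse signal; redundant dictionary; complex $l^1$ norm; neighborliness

## I. INTRODUCTION

Suppose we observe

$$\mathbf x=\mathbf A\mathbf s+\nu, \tag{1}$$

where $\mathbf A\in\mathbf C^{n\times m}$ is a known dictionary and $\nu$ is noise, and we want to estimate $\mathbf s\in\mathbf C^m$. The sparse estimator solves

$$\min_{\mathbf s\in\mathbf C^m}\|\mathbf x-\mathbf A\mathbf s\|^2+\mu\|\mathbf s\|_0, \tag{2}$$

where $\mu>0$ and $\|\mathbf s\|_0$ counts nonzero entries. All the difficulty of (2) lies in finding the support. One may try to read that support from the convex, low-spread problem

$$\min_{\mathbf s\in\mathbf C^m}\|\mathbf x-\mathbf B\mathbf s\|^2+\lambda\|\mathbf s\|_1. \tag{3}$$

Since only the support is wanted, $\mathbf B\in\mathbf C^{n\times m}$ need not equal $\mathbf A$.

Balan et al. (2005) used this freedom for square invertible $\mathbf A$. With $\mathbf B=(\mathbf A^{-1})^*$ and a suitable $\lambda>0$, they proved that every index set is the common support of optimizers of (2) and (3) on a nonempty open set of data. They listed the case $m>n$ as open.

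A count suggests that the principle should fail for large $m$. Problem (2) can have on the order of $m^n$ optimal supports, whereas a real problem (3) has only $O(m^{\lfloor n/2\rfloor})$ supports of unique optimizers. Moreover, attaining a support is not enough. It must be attained near the span of the corresponding columns of $\mathbf A$, and $\mathbf B$ has only $nm$ entries with which to meet all these requirements.

We show that over $\mathbf C$, the setting of the original theorem, the principle nevertheless holds for every dictionary with $n\ge3$. We also find the exact number of atoms at which it fails in dimensions one and two.

Section II reviews earlier work. Section III states the results and Section IV proves them. Section V works out the construction in $\mathbf C^3$, and Section VI concludes.

## II. RELATED WORK

The usual equivalence theorems take $\mathbf B=\mathbf A$ and assume incoherence or a condition on the particular support (Donoho and Huo, 2001; Fuchs, 2004; Tropp, 2005, 2006). Their conclusions are stronger than ours, but they do not cover arbitrary dictionaries and supports. We use their method of dual certificates. From Balan et al. (2005) we take the question and the idea of looking for agreement at a point in the span of the selected atoms.

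For real matrices, the supports attainable by $l^1$ minimization correspond to faces of the convex hull of the signed columns; see Kruschel and Lorenz (2013). Sepehri and Harris (2015) combined this description with the upper bound theorem of McMullen (1970) to obtain the count quoted above.

Real and complex recovery have been compared before. The two null space properties coincide for real matrices (Foucart and Gribonval, 2010), while the phase transitions for random matrices differ (Maleki et al., 2011). Those results concern recovery for all phases or for random phases. Here the phases may be chosen separately for each support.

Exposing a set of points by a nonnegative polynomial with double zeros goes back to Carathéodory (1911) and Gale (1963). Donoho and Tanner (2005) applied this neighborliness to sparse recovery. For $n$ consecutive rows of a Fourier matrix, the same idea and the Fejér–Riesz factorization of $1-c\prod_{j\in I}|z-z_j|^2$, with $c>0$ small, give a certificate for each $I$ with $|I|\le n-1$. That argument concerns one special dictionary and stops short of size $n$. Our additional ingredient is a quadratic term in the complex modulus. It steers the certificates into arbitrary prescribed subspaces and also reaches size $n$.

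## III. MAIN RESULTS

We call $(\mathbf B,\lambda)$ a *surrogate* for $(\mathbf A,\mu)$ if the following holds for every set $I$ that is the support of an optimizer of (2) for some data. There is a nonempty open set $D_I\subset\mathbf C^n$ such that, for all $\mathbf x\in D_I$,

- problem (2) has an optimizer with support $I$, and
- problem (3) has a unique optimizer, and its support is $I$.

For invertible matrices this is the conclusion of Balan et al. (2005, Theorem 3), where uniqueness in (3) is automatic. For $m>n$ uniqueness must be required, since otherwise a matrix $\mathbf B$ with identical nonzero columns would qualify.

Our first result does not involve a dictionary.

**Proposition 1.** *Let $n\ge2$, and let $\mathcal I$ be a family of nonempty subsets of $\{1,\dots,m\}$, each with at most $n$ elements. If $n=2$ and $m\ge5$, assume that $\mathcal I$ contains only singletons. For each $I\in\mathcal I$ let $V_I\subset\mathbf C^n$ be any complex subspace of dimension $|I|$. Then there are a matrix $\mathbf B\in\mathbf C^{n\times m}$ and open sets $E_I\subset\mathbf C^n$ with $E_I\cap V_I\ne\emptyset$ such that, for $\lambda=2$ and $\mathbf x\in E_I$, problem (3) has a unique optimizer, whose support is $I$.*

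**Proposition 2.** *The support of any optimizer of (2) indexes linearly independent columns of $\mathbf A$. Conversely, let $I\neq\emptyset$ index independent columns with span $V_I$. There is a dense subset $V_I^\circ\subset V_I$ such that, for each $\mathbf x\in V_I^\circ$ and all large $T>0$, problem (2) has an optimizer with support $I$ throughout a neighborhood of $T\mathbf x$. This optimizer is unique if no other set of $|I|$ columns spans $V_I$.*

**Theorem 3.** *Let $n,m\ge1$ and $\mu>0$. Every $\mathbf A\in\mathbf C^{n\times m}$ has a surrogate if and only if*

$$n\ge3,\qquad\text{or}\qquad n=2,\ m\le4,\qquad\text{or}\qquad n=m=1. \tag{4}$$

The negative half rests on the next statement.

**Proposition 4.** *Fix $\mathbf B\in\mathbf C^{n\times m}$ and $\lambda>0$. Suppose the columns indexed by a set $S$ lie in a two-dimensional complex subspace. Then the two-element subsets of $S$ that are supports of unique optimizers of (3) are the edges of a planar graph.*

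**Remark 5.** The choice of Balan et al. can be written $\mathbf B=(\mathbf A\mathbf A^*)^{-1}\mathbf A$. No formula $\mathbf B=\mathbf G\mathbf A\mathbf D$ with $\mathbf D$ diagonal can prove Theorem 3. Indeed, let five pairwise independent columns of $\mathbf A$ lie in one plane. The corresponding columns of $\mathbf B$ also lie in a plane, so Proposition 4 excludes one of their ten pairs.

**Remark 6.** Complex scalars are essential, by the argument of Sepehri and Harris (2015). Let $\mathbf s\neq0$ be a unique optimizer of a real problem (3). Then $\mathbf B\mathbf s/\|\mathbf s\|_1$ is a convex combination of the signed columns in only one way. Hence the smallest face of their convex hull that contains this point determines the support. There are $O(m^{\lfloor n/2\rfloor})$ faces for fixed $n$. So if $n\ge2$, $m$ is large, and any $n$ columns of a real $\mathbf A$ are independent, then no real surrogate exists.

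## IV. PROOF OF RESULTS

We first reduce Proposition 1 to finding certificates. Next we solve a model problem for real polynomials, and we lift its solution to a matrix $\mathbf B$ by the implicit function theorem. The remaining proofs are short. Throughout, $\mathbf b_j$ is the $j$th column of $\mathbf B$, and coordinates in $\mathbf C^n$ are numbered $0,\dots,n-1$.

**Definition 7.** A vector $\mathbf r\in\mathbf C^n$ is a *certificate* for $I$ if the numbers $\sigma_j=\mathbf b_j^*\mathbf r$ satisfy $|\sigma_j|=1$ for $j\in I$ and $|\sigma_j|<1$ for $j\notin I$, and the vectors $\sigma_j\mathbf b_j$, $j\in I$, are linearly independent over $\mathbf R$.

**Lemma 8.** *Let $\lambda=2$, let $\mathbf r$ be a certificate for $I$, and let $c_j>0$. For all data near $\mathbf x=\mathbf r+\sum_{j\in I}c_j\sigma_j\mathbf b_j$, problem (3) has a unique optimizer, whose support is $I$.*

*Proof.* Optimizers exist by coercivity. By convexity, $\mathbf s'$ is optimal for data $\mathbf x'$ exactly when the residual $\mathbf r'=\mathbf x'-\mathbf B\mathbf s'$ and the numbers $\sigma_j'=\mathbf b_j^*\mathbf r'$ satisfy

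$$|\sigma'_j|\le1,\qquad s'_j=|s'_j|\sigma'_j\qquad\text{for all }j. \tag{5}$$

Thus the vector $\mathbf s$ with entries $c_j\sigma_j$ on $I$ and zero elsewhere is optimal for $\mathbf x$.

For any two optimal pairs, (5) gives $\mathrm{Re}\,\overline{(\sigma_j-\sigma_j')}(s_j-s_j')\ge0$. Summing over $j$ and expanding the square yields

$$\|\mathbf x-\mathbf x'\|^2\ge\|\mathbf r-\mathbf r'\|^2+\|\mathbf B\mathbf s-\mathbf B\mathbf s'\|^2 .$$

So $\mathbf r'$ and $\mathbf B\mathbf s'$ are continuous functions of $\mathbf x'$ alone. For $\mathbf x'$ near $\mathbf x$ we get $|\sigma_j'|<1$, and therefore $s_j'=0$, for $j\notin I$. Also

$$\mathbf B\mathbf s'=\sum_{j\in I}|s_j'|\,\sigma_j'\mathbf b_j,$$

and the vectors $\sigma_j'\mathbf b_j$ remain independent over $\mathbf R$. Hence the numbers $|s_j'|$ are uniquely determined and close to $c_j>0$. By (5), $\mathbf s'$ is unique. □

Now fix the subspaces of Proposition 1. Applying the same unitary map to $\mathbf x$ and $\mathbf B$ does not change (3), so we may choose the orthonormal coordinates. We choose them so that every $V_I$ with $k=|I|<n$ is a graph,

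$$V_I=\Big\{\mathbf x:\ x_l=\sum_{d<k}w^I_{ld}\,x_d\ \text{ for }k\le l<n\Big\}, \tag{6}$$

and so that $w_I:=w^I_{k0}$ has nonzero real and imaginary parts.

Almost every unitary map achieves this. A uniformly random subspace is spanned by a complex Gaussian matrix, whose maximal minors are almost surely nonzero. Up to sign, $w_I$ is a ratio of two such minors. Its law is rotation invariant, because coordinate $k$ may be multiplied by any phase. For $|I|=n$ we put $w_I=0$.

Given a real polynomial $g(t)=t+O(t^3)$, define

$$v_0=1,\qquad v_1=g,\qquad v_l=t^{2l-2}-i\,t^{2l-1}\quad(l\ge2).$$

For $l\ge2$ we have $\mathrm{Re}(\alpha v_l)=(\mathrm{Re}\,\alpha)t^{2l-2}+(\mathrm{Im}\,\alpha)t^{2l-1}$.

Let $\mathcal M_k$ be the real span of the first $k$ functions in the list $1,g,t^2,t^3,\dots$. Put $\mathcal L_1=\mathcal M_1$ and $\mathcal L_k=\mathcal M_{2k-2}$ for $k\ge2$, so that $\mathcal M_k\subset\mathcal L_k$. Each element of $\mathcal L_k$ is uniquely of the form $\mathrm{Re}\sum_{l<k}\alpha_lv_l$, with $\alpha_l$ real for $l\le1$.

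**Lemma 9.** *There are real polynomials $g=t+O(t^3)$, $f$, $h$ and real nodes $t_1,\dots,t_m$ such that the following hold for every $I\in\mathcal I$, with $k=|I|$.*

*(a) Evaluation at the nodes $t_j$, $j\in I$, is a bijection $\mathcal M_k\to\mathbf R^I$.*

*(b) There are $\rho>0$, $L\in\mathcal L_k$ and $u\in\mathbf R$, with $u=0$ if $k=1$, such that*

$$\Phi=h-2uf-u^2g^2-2\rho\,\mathrm{Re}(w_Iv_k)-2L \tag{7}$$

*vanishes at $t_j$ for $j\in I$ and is positive at all other nodes.*

*Proof.* Let $\theta_j=\pm100^j$. The sign is that of $\mathrm{Re}\,w_{\{j\}}$ if $\{j\}\in\mathcal I$, and is positive otherwise.

*Dimension two.* Take $t_j=\theta_j$, $g=t$, $f=t^3$ and $h=t^2$. Part (a) is clear. For $I=\{j\}$, the choices $\rho=t_j/\mathrm{Re}\,w_I$ and $2L=-t_j^2$ give $\Phi=(t-t_j)^2$.

If $|I|=2$, then $m\le4$, so at most two nodes lie outside $I$. Multiply $\prod_{j\in I}(t-t_j)$ by a polynomial of degree exactly one with suitable signs at those nodes. This gives a cubic $C=c_3t^3+c_2t^2+\cdots$, with $c_3\ne0$, that is positive there. Let $y$ be the positive root of $c_3^2y^2/4+c_2y=1$, and put $u=-yc_3/2$. Then $h-2uf-u^2g^2=y(c_3t^3+c_2t^2)$, so a suitable $L$ gives $\Phi=yC$.

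*The polynomials for $n\ge3$.* Take $t_j=\tau\theta_j$, where $\tau>0$ is chosen last and all limits refer to $\tau\to0$. Set

$$g=\sum_{a=0}^{n-3}t^{2a+1}-\frac{n-2}{2}\,t^{2n-3},\qquad f=\sum_{k=2}^{n}t^{2k-1},\qquad h=\sum_{k=2}^{n+1}h_kt^{2k-2}.$$

Here $h_2=1$, $h_n=0$ and $h_{n+1}=1/2$. The positive numbers $h_3,\dots,h_{n-1}$ are chosen below, independently of $\tau$. Write $g^2=\sum_{k\ge2}\gamma_kt^{2k-2}$. Multiplying out gives

$$\gamma_k=k-1\quad(2\le k<n),\qquad \gamma_n=(n-3)-(n-2)=-1. \tag{8}$$

*Reduction to an approximate statement.* At $t_j$, the basis $1,g/\tau,(t/\tau)^2,\dots$ of $\mathcal M_k$ tends to $1,\theta_j,\dots,\theta_j^{k-1}$. The limiting Vandermonde matrix on $I$ is invertible. This proves (a) for small $\tau$. It also shows that an element of $\mathcal M_k$ that is $o(\tau^{2k})$ on $I$ is $o(\tau^{2k})$ at all nodes.

For (b) it therefore suffices to achieve

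$$\Phi(t_j)=\tau^{2k}\big(q_j+o(1)\big),\qquad q_j=0\ \ (j\in I),\qquad q_j>0\ \ (j\notin I). \tag{9}$$

Indeed, we can then subtract from $\Phi$ its interpolant on $I$ from $\mathcal M_k$, absorbing the change into $L$.

For $k\ge2$, (9) follows from a condition on three coefficients. Let

$$Q_0(\theta)=\theta^{2k}-e_1\theta^{2k-1}+e_2\theta^{2k-2}-\cdots$$

be a fixed real polynomial that vanishes at $\theta_j$ for $j\in I$ and is positive at the other $\theta_j$. Put $Q(t)=\tau^{2k}Q_0(t/\tau)$, and let $F$ denote (7) without the term $-2L$. Suppose that $u$ and $\rho$ stay bounded, and that the coefficients of $t^{2k},t^{2k-1},t^{2k-2}$ in $F$ are respectively

$$c+o(1),\qquad -c\tau e_1,\qquad c\tau^2e_2, \tag{10}$$

where $c=c(\tau)$ has a positive limit. Then at the nodes

$$F-cQ=\sum_{d\le2k-3}\beta_dt^d+o(\tau^{2k}),$$

where $\beta_d$ is the coefficient of $t^d$ in $F-cQ$. Since $t^2$ divides $F$, we have $\beta_1=O(\tau^{2k-1})$. Take

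$$2L=\beta_0+\beta_1g+\sum_{d=2}^{2k-3}\beta_dt^d.$$

Replacing $t$ by $g$ costs only $\beta_1\cdot O(\tau^3)=o(\tau^{2k})$ at the nodes, so (9) holds.

*Size one.* For $I=\{j\}$ take $\rho=t_j/\mathrm{Re}\,w_I>0$ and $2L=-t_j^2$. At the nodes $\Phi=(t-t_j)^2+O(\tau^4)$, which gives (9).

*Sizes $2\le k<n$.* We treat these in increasing order, so $h_k>0$ is already fixed. Take $Q_0=\prod_{j\in I}(\theta-\theta_j)^2$ and write $w=w_I$. The coefficient of $t^{2k}$ in $F$ is

$$c(u)=h_{k+1}-\gamma_{k+1}u^2.$$

The other two conditions in (10) read

$$-2u-2\rho\,\mathrm{Im}\,w=-c(u)\tau e_1,\qquad h_k-\gamma_ku^2-2\rho\,\mathrm{Re}\,w=c(u)\tau^2e_2. \tag{11}$$

At $\tau=0$ they become

$$u=-\rho\,\mathrm{Im}\,w,\qquad \gamma_k(\mathrm{Im}\,w)^2\rho^2+2(\mathrm{Re}\,w)\rho-h_k=0 .$$

The quadratic has roots of opposite signs. Let $\rho_I$ be the positive root, and put $u_I=-\rho_I\,\mathrm{Im}\,w\neq0$. Neither number depends on $h_{k+1}$.

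If $k\le n-2$, choose $h_{k+1}>0$ so large that $c(u_I)>0$ for all $I\in\mathcal I$ of size $k$. If $k=n-1$, then $h_n=0$ and (8) give $c(u_I)=u_I^2>0$.

At $\tau=0$, the Jacobian determinant of (11) in $(u,\rho)$ at this solution is $\pm4\big(\gamma_k(\mathrm{Im}\,w)^2\rho_I+\mathrm{Re}\,w\big)$. It is nonzero because $\rho_I$ is a simple root. Hence for small $\tau$ the system (11) has solutions tending to $(u_I,\rho_I)$. They satisfy (10) with $\rho>0$.

*Size $n$.* The term containing $\rho$ now vanishes, and we set $\rho=1$. We make up for the lost parameter by moving one root of $Q_0$ inside a gap between nodes. Let $j_*=\max I$, write $\theta_*=\theta_{j_*}$, and take

$$Q_0=(\theta-\theta_*)(\theta-\kappa\theta_*)\prod_{j\in I\setminus\{j_*\}}(\theta-\theta_j)^2,\qquad1\le\kappa\le9.$$

No other $\theta_j$ lies between $\theta_*$ and $9\theta_*$, so $Q_0$ has the required signs.

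We claim that some such $\kappa$ gives $e_1^2=8e_2$. Put $a=2\sum\theta_j/\theta_*$ and $b=2\sum\theta_j^2/\theta_*^2$, both sums being over $I\setminus\{j_*\}$. Then $|a|<0.03$ and $0\le b<0.01$. The squares of the roots of $Q_0$ sum to $e_1^2-2e_2$, so the claimed relation is equivalent to

$$4(1+\kappa^2+b)=3(1+\kappa+a)^2 .$$

At $\kappa=1$ the left side is below $9$ and the right side is above $11$. At $\kappa=9$ the left side is at least $328$ and the right side is below $302$. The claim follows by continuity.

Now take $u=\tau e_1/4$. By (8), the coefficients of $t^{2n},t^{2n-1},t^{2n-2}$ in $F$ are

$$\tfrac12-\gamma_{n+1}u^2,\qquad -2u=-\tfrac12\tau e_1,\qquad u^2=\tfrac12\tau^2e_2 .$$

This is (10) with $c=1/2$.

Since $\mathcal I$ is finite, one small $\tau$ serves all its members. □

**Proof of Proposition 1.** Fix the polynomials and nodes of Lemma 9. Put $v_1^\varepsilon=g-i\varepsilon f$, and $v_l^\varepsilon=v_l$ for $l\ne1$. For small $\varepsilon$ define $\mathbf B$ by

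$$\mathbf b_j^*\mathbf r=\frac{\sum_{l=0}^{n-1}\varepsilon^{3l}\,r_l\,v_l^\varepsilon(t_j)}{\sqrt{1+\varepsilon^2h(t_j)}}. \tag{12}$$

Fix $I\in\mathcal I$, with $k=|I|$ and with $\rho,u,L,\Phi$ from Lemma 9. Our unknowns are $M\in\mathcal M_k$ and $R=(R_k,\dots,R_{n-1})\in\mathbf C^{n-k}$. When $k=n$, all terms and equations below that are attached to $R$ are absent.

Write $L+M=\mathrm{Re}\sum_{l<k}\alpha_lv_l$ as above, so that the $\alpha_l$ are affine functions of $M$. Set

$$p=1+i\varepsilon u\,v_1^\varepsilon+\varepsilon^2\sum_{l<k}\alpha_lv_l^\varepsilon+\varepsilon^2\sum_{l=k}^{n-1}\varepsilon^{3(l-k)}R_lv_l^\varepsilon .$$

Let $y_l$ be the total coefficient of $v_l^\varepsilon$ in this expression, and put $r_l=\varepsilon^{-3l}y_l$. Then

$$\sigma_j=\mathbf b_j^*\mathbf r=\frac{p(t_j)}{\sqrt{1+\varepsilon^2h(t_j)}} .$$

For small $\varepsilon>0$, the sign of $1-|\sigma_j|^2$ is the sign of

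$$G_j=\varepsilon^{-2}\big(1+\varepsilon^2h(t_j)-|p(t_j)|^2\big).$$

We have

$$p=1+i\varepsilon ug+\varepsilon^2\Big(uf+\sum_{l<k}\alpha_lv_l+R_kv_k\Big)+O(\varepsilon^3).$$

The term of order $\varepsilon$ is purely imaginary at the nodes. Therefore $G_j$ is a polynomial in $\varepsilon$ and the real coordinates of $(M,R)$, and

$$G_j\big|_{\varepsilon=0}=\big(h-2uf-u^2g^2-2L-2M-2\,\mathrm{Re}(R_kv_k)\big)(t_j). \tag{13}$$

Next consider the rescaled data vector

$$\mathbf X=\varepsilon^{3k-2}\mathbf r+\frac\rho k\sum_{j\in I}\sigma_j\mathbf b_j .$$

For $l\ge k$ we have $\varepsilon^{3k-2}r_l=R_l$; when $k=1$ this uses $u=0$. For $l<k$ we have $\varepsilon^{3k-2}r_l=\varepsilon^{3(k-l)-2}y_l$, a polynomial that vanishes at $\varepsilon=0$. Also $\sigma_j$ and $\mathbf b_j$ are smooth near $\varepsilon=0$, where they equal $1$ and $(1,0,\dots,0)^T$. So $\mathbf X$ extends smoothly to $\varepsilon=0$, with value

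$$(\rho,0,\dots,0,R_k,\dots,R_{n-1})^T.$$

By (6), $\mathbf X\in V_I$ exactly when the functions $H_l=X_l-\sum_{d<k}w^I_{ld}X_d$ vanish for $k\le l<n$. They satisfy

$$H_l\big|_{\varepsilon=0}=R_l-\rho\,w^I_{l0}. \tag{14}$$

Consider the system

$$G_j=0\quad(j\in I),\qquad H_l=0\quad(k\le l<n).$$

At $\varepsilon=0$, $M=0$ and $R_l=\rho w^I_{l0}$, formula (13) gives $G_j=\Phi(t_j)$ for every $j$, so this point solves the system. The real Jacobian in $(M,R)$ there is block triangular. By (13) and (14), its diagonal blocks are the map $M\mapsto(-2M(t_j))_{j\in I}$ and the identity. Both are invertible, the first by Lemma 9(a).

The implicit function theorem gives a nearby solution for every small $\varepsilon>0$. At this solution $|\sigma_j|=1$ for $j\in I$. For $j\notin I$ we have $G_j\to\Phi(t_j)>0$, so $|\sigma_j|<1$.

It remains to check independence. For small $\varepsilon>0$ the derivative of $(G_j)_{j\in I}$ in $M$ is still invertible. Hence so is the derivative of $(|\mathbf b_j^*\mathbf r|^2)_{j\in I}$ in $M$. The differential of $\mathbf r\mapsto|\mathbf b_j^*\mathbf r|^2$ is $\boldsymbol\delta\mapsto2\,\mathrm{Re}\,(\sigma_j\mathbf b_j)^*\boldsymbol\delta$. By the chain rule these $k$ real functionals are independent, and so are the vectors $\sigma_j\mathbf b_j$.

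Thus $\mathbf r$ is a certificate for $I$. The point $\mathbf x=\varepsilon^{2-3k}\mathbf X$ lies in $V_I$ and has the form required by Lemma 8, which supplies $E_I$. The matrix (12) does not depend on $I$, and one small $\varepsilon$ serves all $I\in\mathcal I$. □

**Proof of Proposition 2.** If the columns on a support are dependent, the same vector $\mathbf A\mathbf s$ has a representation with fewer nonzero entries. This proves the first assertion.

For any index set $J$, let $V_J$ be the span of the corresponding columns. The optimal value of (2) is the minimum over $J$ of

$$\phi_J(\mathbf x)=\mathrm{dist}(\mathbf x,V_J)^2+\mu|J|.$$

Obtain $V_I^\circ$ from $V_I$ by removing every $V_J$ that does not contain $V_I$. This removes finitely many proper subspaces of $V_I$, so $V_I^\circ$ is dense.

Let $\mathbf x\in V_I^\circ$ and let $T$ be large. Then $\phi_J(T\mathbf x)>\mu|I|=\phi_I(T\mathbf x)$ whenever $V_J\not\supset V_I$ or $|J|>|I|$. These strict inequalities persist near $T\mathbf x$. Every remaining $J$ has $V_J=V_I$ and $|J|=|I|$, so $\phi_J\equiv\phi_I$.

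The least squares coefficient vector on $I$ is therefore an optimizer near $T\mathbf x$. It depends continuously on the data. At $T\mathbf x$ it has no zero entry on $I$, because $\mathbf x\notin V_{I\setminus\{j\}}$ for $j\in I$. If $I$ is the only remaining set, every optimizer has support $I$ and equals this vector. □

**Proof of Proposition 4.** Call $\mathbf s$ *rigid* if every $\mathbf s'\ne\mathbf s$ with $\mathbf B\mathbf s'=\mathbf B\mathbf s$ has larger $l^1$ norm. Unique optimizers of (3) are rigid, and so are zero and all complex multiples of a rigid vector. Two rigid vectors with the same image are equal. Consequently nonzero rigid vectors have nonzero images, and two such images are proportional only if the vectors are.

If $\mathbf s$ is rigid and $d_j\ge0$, then $\tilde{\mathbf s}=(d_js_j)_j$ is rigid. Otherwise some $\mathbf s'\neq\tilde{\mathbf s}$ would have the same image and no larger norm. For small $\delta>0$ the vector $\mathbf s-\delta\tilde{\mathbf s}+\delta\mathbf s'$ would then differ from $\mathbf s$, have the same image as $\mathbf s$, and have norm at most

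$$\|\mathbf s\|_1-\delta\|\tilde{\mathbf s}\|_1+\delta\|\mathbf s'\|_1\le\|\mathbf s\|_1,$$

which is a contradiction.

For each attained pair $\{j,l\}\subset S$, choose one rigid $\mathbf s$ with that support. In the complex projective line of the given subspace, draw the arc

$$d\mapsto\big[(1-d)s_j\mathbf b_j+d\,s_l\mathbf b_l\big],\qquad0\le d\le1.$$

It joins $[\mathbf b_j]$ to $[\mathbf b_l]$, and all its points are images of rigid vectors. By the first paragraph, different indices give different endpoints, each arc is simple, and two arcs meet only at a common endpoint. The complex projective line is a sphere, so the graph is planar. □

**Proof of Theorem 3.** Assume (4) with $n\ge2$. Apply Proposition 1 to the family of all nonempty sets $I$ of independent columns, with $V_I$ their spans. Since $E_I$ is open and meets $V_I$, we may choose $\mathbf x_I\in E_I\cap V_I^\circ$. Take $T$ large enough for Proposition 2 to apply to every $\mathbf x_I$, and put $\lambda=2T$.

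Multiplying $\mathbf x$ and $\lambda$ by $T$ multiplies the optimizers of (3) by $T$. So we can take for $D_I$ the intersection of $TE_I$ with the neighborhood of $T\mathbf x_I$ from Proposition 2. For $D_\emptyset$ take a small ball about zero. When $n=m=1$, take $\mathbf B=1$ and use small and large $|x|$.

For the converse, first let $n=2$ and $m\ge5$, and take pairwise independent columns. By Proposition 2 every pair is an optimal support of (2). A surrogate would make the complete graph on five vertices planar, by Proposition 4.

Finally let $n=1$ and $m\ge2$, and take nonzero columns. A surrogate would give rigid vectors with supports $\{1\}$ and $\{2\}$. Their images in $\mathbf C$ would be proportional, which is impossible. □

## V. AN EXAMPLE

Let $n=3$. In the coordinates chosen for (6), formula (12) becomes

$$\mathbf b_j^*=\frac{\Big(1,\ \ \varepsilon^3\big(t-\tfrac12t^3-i\varepsilon(t^3+t^5)\big),\ \ \varepsilon^6(t^2-it^3)\Big)}{\sqrt{1+\varepsilon^2\big(t^2+\tfrac12t^6\big)}}\Bigg|_{\,t=\pm100^j\tau}.$$

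The dictionary enters only through the coordinates, the $m$ signs, and how small $\tau$ and $\varepsilon$ must be.

For a pair $I$, the equations (11) at $\tau=0$ combine into

$$(1-iu)^2=2\rho\,w_I .$$

Without the term $u^2$, the left side would trace a line, which meets only half of the rays from the origin. With it, the left side traces a parabola that meets every ray except the negative real axis. This is why the plane $V_I$ can be prescribed freely.

For a triple, $\mathcal L_3$ consists of all real polynomials of degree at most three. Modulo this space, (7) equals

$$t^4\big(\tfrac12t^2-2ut+u^2\big)-\tfrac14u^2t^6 .$$

The last term is negligible, and the quadratic factor has roots $(2\pm\sqrt2)u$. The single parameter $u$ thus positions two roots whose ratio is $3+2\sqrt2<9$. The gaps between the nodes leave room for the second root.

As a concrete case, take seven vectors in $\mathbf R^3$, any three of them independent. Each of the $21$ pairs is the support of the unique optimizer of (2) on an open set. A polytope in $\mathbf R^3$ with at most $14$ vertices has at most $36$ edges, and opposite edges give the same pair. So by Remark 6, unique optimizers of a real problem (3) attain at most $18$ pairs. With complex data, the matrix above matches all $1+7+21+35=64$ supports.

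## VI. CONCLUSIONS

The equivalence principle of Balan, Rosca and Rickard extends to every complex dictionary in dimension at least three, whatever its redundancy. It can first fail at five atoms in dimension two, and at two atoms in dimension one.

The proof also shows a limit of the principle. The subspaces in Proposition 1 are arbitrary, so agreement on open sets does not by itself indicate that (3) approximates (2). Our matrices have nearly parallel columns, and we prove no lower bound on the size of the agreement regions. The result therefore gives no algorithm for (2) on general data.

Two questions remain open here. One is how large these regions can be made. The other is whether every real dictionary admits a real $l^1$ problem that matches all its supports of size at most $n/2$, the range that counting does not exclude.
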